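\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{noitemsep, topsep=3pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\On}{\mathrm{On}}
\newcommand{\Off}{\mathrm{Off}}
\newcommand{\env}{\mathrm{DCMCF}_{\mathrm{env}}}

\title{On the Approximation Threshold of the\\ Delay-Constrained Maximum Concurrent Flow Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Delay-Constrained Maximum Concurrent Flow (DCMCF) problem, every path that carries traffic must meet a bound on its M/M/1 delay. Consider $|K|$ commodities, each with an explicit list of at most $|P|$ paths, whose sizes differ by a factor of at most $\beta$. Ben-Ameur, Beraud-Sudreau, Kerivin and Martin obtained an approximation ratio of order $\Lambda=\beta|K||P|$ and asked for better guarantees. We determine how far this ratio can be improved. For every integer $r\ge1$, a randomized algorithm reaches the ratio $\max\{\Lambda/r,96\}$ in time $|P|^{O(r)}$ times a polynomial. Under the randomized Exponential Time Hypothesis, the exponent must be linear in $r$ when $|P|\ge3$, even on acyclic networks with unit capacities. Under the same hypothesis, and for $|P|\geq 3$, the threshold for randomized polynomial time is $\Lambda\log|P|/\log(|K||P|)$: as $|K|$ grows, every constant fraction of this ratio can be reached, and no vanishing fraction can. We also prove an unconditional bound for the convex relaxation behind the original guarantee. For $|P|\ge8$, large $r$ and $|K|\ge r\log|P|$, branching on paths may need $|P|^{\Omega(r\log|P|)}$ nodes to certify the ratio $\Lambda/r$, even with the exact convex hull of each delay constraint and unlimited bound tightening.
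\end{abstract}

\section{Introduction}

An operator who guarantees end-to-end delays has to account for queuing: the more traffic a link carries, the slower it is for every path through it. The guarantee only concerns the paths that are in use, so choosing these paths is a combinatorial problem. We study how well this choice can be made within a given running time.

We use the model of \cite{BBKM}. A directed graph $D=(V,A)$ has a capacity $c_a>0$ on each arc. Each commodity $k\in K$ has a size $b^k>0$, a delay bound $d^k$, and a nonempty list $P^k$ of paths between two distinct vertices, its source and its destination. A path listed by two commodities counts as two paths. As in \cite{BBKM}, every $p\in P^k$ is \emph{admissible}, meaning that $\sum_{a\in p}1/c_a<d^k$. If $f_p\ge0$ is the volume sent on $p$, the load of arc $a$ is $y_a(f)=\sum_{p\ni a}f_p$. The loads tolerated by $p\in P^k$ form the set
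\[
C_p=\Big\{y\in\mathbb R_+^A:\ y_a<c_a\ \ \forall a\in p,\quad \sum_{a\in p}\frac1{c_a-y_a}\le d^k\Big\}.
\]
The Delay-Constrained Maximum Concurrent Flow problem reads:
\begin{align}
\text{DCMCF:}\qquad &\max\ \gamma \nonumber\\
&\sum_{p\in P^k}f_p=\gamma b^k &&\forall k\in K,\label{eq:flow}\\
&y(f)\in C_p\quad\text{if }f_p>0 &&\forall k\in K,\ p\in P^k.\label{eq:delay}
\end{align}
A vector $f\ge0$ satisfying \eqref{eq:flow} is a \emph{flow of throughput} $\gamma$. It is \emph{feasible} if it also satisfies \eqref{eq:delay}. The optimal throughput is denoted by $\gamma^*$. Each set $C_p$ is convex. It is also \emph{monotone}: if $y\in C_p$, $y'\ge0$ and $y'_a\le y_a$ for all $a\in p$, then $y'\in C_p$.

\medskip

All data are rational, and $N$ is the length of the input, path lists included. We write $\log$ for the binary logarithm and $\one$ for the all-ones vector of $\mathbb R^A$. We set
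\[
|P|=\max_{k}|P^k|\ge2,\qquad \beta=\frac{\max_kb^k}{\min_kb^k},\qquad \Lambda=\beta|K||P|,\qquad \Lambda^*=\frac{\Lambda\log|P|}{\log(|K||P|)}.
\]
A possibly randomized algorithm has \emph{ratio} $\rho$ if it always returns a feasible flow and, with probability at least $1/2$, the throughput of this flow is at least $\gamma^*/\rho$. The \emph{randomized Exponential Time Hypothesis} (rETH) \cite{IP,DHMTW} states that, for some $\delta_0>0$, no bounded-error randomized algorithm decides \textsc{3-Sat} on $\nu$ variables in time $O(2^{\delta_0\nu})$.

\subsection{Related work}

\subsubsection*{Flows with delay constraints}

Ben-Ameur and Ouorou \cite{BO} proved that the cost version of the problem is weakly NP-hard, and Hijazi et al.\ \cite{HBCO} derived disjunctive relaxations of \eqref{eq:delay}. The closest work is that of Ben-Ameur, Beraud-Sudreau, Kerivin and Martin \cite{BBKM}. They prove that DCMCF is strongly NP-hard and introduce a relaxation $\env$, built from convex envelopes, that dominates the one of \cite{HBCO}. By dropping lightly used paths and scaling the others, they obtain the ratio $\alpha\beta|K|(|P|-1)+1$ in polynomial time, for any fixed $\alpha>1$ \cite[Theorem 5.2]{BBKM}. They propose the improvement of this guarantee as future work. To our knowledge, no better general guarantee and no inapproximability ratio has been published for DCMCF.

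Related problems include minimizing the largest delay of a used path \cite{CSS} and maximizing the total flow when delays are proportional to loads \cite{BMV}. The algorithms of \cite{LZC} may violate the delay or throughput requirements, whereas all delay bounds are met exactly here.

\subsubsection*{Time and approximation}

Nearly tight trade-offs between running time and ratio are known for independent set \cite{CLN} and for several other graph problems \cite{BLP}. Our reduction combines two standard devices, conflicts between literal occurrences \cite{Karp} and the grouping of clauses into blocks (see, e.g., \cite{CHKX}). It needs no PCP theorem.

Our algorithm uses multiplicative weights with the relative-entropy analysis of \cite{FS}; see \cite{AHK} for a survey and \cite{GK} for concurrent flows without delays. In those applications every violated constraint is valid for the optimum. Here it is valid only if the optimum uses the corresponding path, which has to be guessed. Letting each guess shrink a set of candidates is also the idea of the Kleitman--Winston method \cite{KW}. The steps of dropping lightly used paths and scaling down are taken from \cite{BBKM}.

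\subsubsection*{On the size of branch-and-bound trees}

Lower bounds for branch-and-bound with linear relaxations can be found in \cite{DDM,GP}. Ours concerns nonlinear relaxations and a large prescribed gap. It relies on the hardness of Tseitin formulas for resolution \cite{Urq,BW} and on the rank of decision trees \cite{EH}. The counting argument adapts the Prover--Delayer game of \cite{PI} and its asymmetric version \cite{BGL}.

\subsection{Contributions and paper organization}

Section~\ref{sec:hard} shows that, under rETH and for $|P|\ge3$, dividing the ratio $\Lambda$ by a large factor $r$ takes time $|P|^{\Omega(r)}$ (Theorem~\ref{th:lower}). The instances are acyclic, have unit capacities, and list all admissible paths.

Section~\ref{sec:algo} shows that this bound is tight. It gives a randomized algorithm of ratio $\max\{\Lambda/r,96\}$ that runs in time $|P|^{O(r)}N^{O(1)}$ on every instance (Theorem~\ref{th:upper}). Together, the two results identify $\Lambda^*$ as the polynomial-time threshold under rETH (Theorem~\ref{th:threshold}). For example, when $|P|=|K|$, the guarantee of \cite{BBKM} can be improved asymptotically by any constant factor and by no more. When $|P|\ge3$ is fixed, the possible gain is of order $\log|K|$.

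Section~\ref{sec:bb} makes no complexity assumption. For $|P|\ge8$, large $r$ and $|K|\ge r\log|P|$, it gives instances on which branching on paths, with $\env$ and bound tightening, needs $|P|^{\Omega(r\log|P|)}$ nodes to certify the ratio $\Lambda/r$ (Theorem~\ref{th:bb}). The longer proofs are in the appendices.

\section{Hardness of approximation}\label{sec:hard}

A CNF formula is \emph{sparse} if each clause has one, two or three literals, on distinct variables, and each variable appears in at most $8$ clauses. The sparsification lemma \cite{IPZ} reduces \textsc{3-Sat} to instances with linearly many clauses, and the transformation of \cite{Tovey} makes these sparse at the cost of a constant factor in size. Hence rETH provides a constant $\delta>0$ such that satisfiability of sparse formulas with $m$ clauses cannot be decided in randomized time $O(2^{\delta m})$.

Let $\varphi$ be a sparse formula with $m$ clauses. An \emph{occurrence} is a clause together with one of its literals. A \emph{conflict} is a pair of occurrences of opposite literals, and $E$ is the set of conflicts. We assume $E\ne\emptyset$, since $\varphi$ is otherwise satisfiable. Each occurrence is in at most $7$ conflicts, so $|E|\le21m/2$. Given integers
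\[
n\ge3,\qquad \beta\ge1,\qquad \kappa\ge23m,
\]
we build an instance $I(\varphi,n,\beta,\kappa)$ with $|P|=n$, $|K|=\kappa$ and size ratio $\beta$. We set $\sigma=1/(2\beta\kappa n)$.

A clause is in conflict with at most $21$ others. We can therefore color the clauses greedily with $22$ colors so that no conflict lies within a color class. We cut each class into as few \emph{rows} as possible, with at most $\lfloor\log_3n\rfloor$ clauses per row. Since $\lfloor\log_3n\rfloor\ge(\log n)/4$, the number $T$ of rows satisfies
\begin{equation}\label{eq:T}
T\le m\qquad\text{and}\qquad T\le22+4m/\log n .
\end{equation}

All arcs have capacity $1$. The graph consists of the following elements:
\begin{itemize}
\item \textbf{Rows.} A row with $l$ clauses has its own vertices $v_0,\dots,v_l$.
\item \textbf{Lanes.} Each occurrence $o$ in the $j$-th clause of the row is represented by a path from $v_{j-1}$ to $v_j$ with its own internal vertices, called lane $o$.
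\item \textbf{Marks.} For each conflict $e=\{o,o'\}$, we mark $\lfloor n/2\rfloor$ arcs of lane $o$ and $\lceil n/2\rceil$ arcs of lane $o'$ with $e$. A lane that receives $i$ marks has $2i+2$ arcs, with one mark in each of the positions $2,4,\dots,2i$. Marked arcs are thus pairwise vertex-disjoint.
\item \textbf{Access arcs.} Each conflict $e$ has two vertices $s_e$ and $t_e$. For each arc $(u,v)$ marked with $e$, we add the arcs $(s_e,u)$ and $(v,t_e)$.
\end{itemize}

This graph is acyclic. There are two kinds of commodities:
\begin{itemize}
\item \textbf{Light commodities.} Each conflict $e$ defines a commodity from $s_e$ to $t_e$, with size $1$ and delay bound $3/(1-\sigma)<4$. Its list consists of the $n$ paths $s_e\to u\to v\to t_e$, where $(u,v)$ is marked with $e$. We say that such a path \emph{lies on} the lane containing $(u,v)$. Any other path from $s_e$ to $t_e$ has at least $4$ arcs and is not admissible.
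\item \textbf{Heavy commodities.} The other $\kappa-|E|$ commodities have size $\beta$ and delay bound $2|A|$. They are divided as evenly as possible among the rows. Each one goes from the first to the last vertex of its row, and lists all paths between them. There are at most $3^{\lfloor\log_3n\rfloor}\le n$ such paths.
\end{itemize}

Since $\kappa\ge2(|E|+T)$, each row has at least $\kappa/(2T)$ heavy commodities. The length of the instance and the time needed to build it are at most $(\beta\kappa n)^C$, for an absolute constant $C\ge1$.

We will use two facts about delays. First, all heavy paths meet their delay bounds when the total volume is at most $1/2$. Second, if the light path $p$ lies on a lane that carries a heavy volume $Y$, then its delay is
\begin{equation}\label{eq:light}
\frac2{1-f_p}+\frac1{1-f_p-Y}.
\end{equation}
In particular, $p$ meets its delay bound when $Y=0$ and $f_p\le\sigma$.

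\begin{proposition}\label{pr:yes}
If $\varphi$ is satisfiable, then $\gamma^*\ge\gamma_1:=n\sigma/3$.
\end{proposition}

\begin{proof}
Fix a satisfying assignment. We build a flow of throughput $\gamma_1$, in which the heavy commodities use only lanes of true literals. The total volume is at most $\gamma_1\beta\kappa=1/6$, so the heavy paths meet their bounds. Each conflict has an occurrence of a false literal. The corresponding lane carries no heavy flow, and at least $\lfloor n/2\rfloor\ge n/3$ paths of the conflict lie on it. Spreading the light commodity evenly over these paths puts at most $\sigma$ on each, which is feasible by \eqref{eq:light}.
\end{proof}

\begin{proposition}\label{pr:no}
If $\varphi$ is unsatisfiable, then $\gamma^*<\gamma_0:=18T\sigma/(\beta\kappa)$.
\end{proposition}

\begin{proof}
Consider a feasible flow of throughput $\gamma>0$. In each clause, select a lane carrying at least a third of the heavy volume of the row, hence at least $\gamma\beta\kappa/(6T)$. As $\varphi$ is unsatisfiable, two selected occurrences form a conflict $e$. The light commodity of $e$ uses some path, and this path lies on a selected lane. By \eqref{eq:light}, the heavy volume $Y$ of that lane satisfies $2+1/(1-Y)\le3/(1-\sigma)$. Therefore
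\[
\frac{\gamma\beta\kappa}{6T}\le Y\le\frac{3\sigma}{1+2\sigma}<3\sigma. \qedhere
\]
\end{proof}

By \eqref{eq:T}, the gap between the two cases is
\begin{equation}\label{eq:gap}
\frac{\gamma_1}{\gamma_0}=\frac{\Lambda}{54T}\ \ge\ G:=\frac{\Lambda}{1200\,(1+m/\log n)}.
\end{equation}
An algorithm of ratio at most $G$ on this instance thus decides $\varphi$ with one-sided error: we accept when the throughput it returns is at least $\gamma_0$.

\begin{theorem}\label{th:lower}
Assume rETH. There are constants $c>0$ and $r_0$ such that the following statements hold for every fixed integer $\beta\ge1$, even on acyclic instances with unit capacities in which all admissible paths are listed.
\begin{enumerate}[label=(\alph*)]
\item For every fixed integer $r\ge r_0$, no algorithm of ratio $\max\{\Lambda/r,96\}$ runs in time $O(N^{cr})$.
\item For every fixed value of $|P|\ge3$, no algorithm that takes $r$ as input and has ratio $\max\{\Lambda/r,96\}$ runs in time $|P|^{cr}N^{O(1)}$.
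\end{enumerate}
\end{theorem}

\begin{proof}
Let $c=\delta/(4800C)$ and $r_0=\max\{2400,1/c\}$. Let $\varphi$ be a sparse formula with $m$ clauses, where $m$ is large.

For (a), take $n=2^{\lceil2400m/r\rceil}$ and $\kappa=23m$. Then $1200(1+m/\log n)\le1200+r/2\le r$, so $G\ge\Lambda/r\ge96$. Since $cr\ge1$, building the instance and running the algorithm take time
\[
O\big((\beta\kappa n)^{Ccr}\big)=m^{O(1)}\,2^{2400Ccm}=m^{O(1)}\,2^{\delta m/2}.
\]
This contradicts the choice of $\delta$.

For (b), take $n=|P|$, $r=\lceil1200(1+m/\log n)\rceil$ and $\kappa=\max\{23m,96r\}$. Again $G\ge\Lambda/r\ge96$. The instance has size polynomial in $m$, and $n^{cr}=O(2^{1200cm})$. This gives the same contradiction.
\end{proof}

\section{A matching algorithm and its performance guarantee}\label{sec:algo}

The algorithm maintains a distribution over the paths of each commodity and tests a small flow routed according to these distributions. When a path is too slow, it guesses that an optimal solution uses this path, and moves traffic away from its arcs. A run makes $O(r\log|P|)$ guesses.

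A single guess may be correct with probability only $1/|P|$, which suggests a running time of $|P|^{O(r\log|P|)}$. However, when few guesses are correct, the corresponding paths carry large volumes in the optimum, and a correct guess then brings proportionally more progress. This compensation removes the factor $\log|P|$ from the exponent.

\subsection{Description of the algorithm}

Penalties are computed from the following separating vectors.

\begin{lemma}\label{le:sep}
Given a path $p$ and a rational vector $z\in\mathbb R_+^A\setminus C_p$, one can compute in polynomial time a vector $w\in\mathbb R_+^A$ such that $w\cdot\one=1$ and $w\cdot y\le w\cdot z$ for all $y\in C_p$.
\end{lemma}

\begin{proof}
If $z_a\ge c_a$ for some $a\in p$, take the unit vector of $a$. Otherwise, let $w$ be proportional to the gradient of the delay of $p$ at $z$, whose nonzero entries are $(c_a-z_a)^{-2}$ for $a\in p$. The delay is convex and is smaller at any $y\in C_p$ than at $z$, so $w\cdot(y-z)\le0$.
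\end{proof}

Fix an integer $r\ge1$ and an estimate $\gamma>0$ of the throughput. We set
\[
n=|P|,\qquad B=\sum_{k\in K}b^k,\qquad M=12r,\qquad R=\max\{\Lambda,8M\},\qquad \tau=\frac{\gamma B}{R}.
\]
Since $B\le\beta|K|b^k$ for every $k$, we have
\begin{equation}\label{eq:tau}
n\tau\le\gamma b^k\qquad\forall k\in K.
\end{equation}

The procedure $\textsc{Try}(\gamma)$ considers only the paths of $Q^k=\{p\in P^k:\tau\one\in C_p\}$, and fails if one of these sets is empty. Each such path starts with weight $\omega_p=1$. At the beginning of a round, we compute
\[
\pi_p=\frac{\omega_p}{\sum_{q\in Q^k}\omega_q},\qquad g_p=\frac{M\gamma}{R}\,b^k\pi_p\qquad(k\in K,\ p\in Q^k),\qquad z=y(g).
\]
A path $p\in Q^k$ is \emph{late} if $z\notin C_p$, and \emph{on time} otherwise. A commodity is \emph{congested} if its late paths have total $\pi$-mass greater than $1/2$. Let $F$ be the set of congested commodities and $\mu=\sum_{k\in F}b^k/B$.

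To \emph{apply a penalty} $\ell$, with entries in $[0,1]$, is to multiply each weight $\omega_q$ by $1-\ell_q/2$. Two penalties are used:
\begin{itemize}
\item \textbf{Path penalty for $k$.} Draw a late path $p\in Q^k$ uniformly at random, and let $w$ be given by Lemma~\ref{le:sep} for $p$ and $z$. For every path $q$ of every commodity, $\ell_q$ is $\sum_{a\in q}w_a$ rounded down to a multiple of $1/(2M)$.
\item \textbf{Group penalty.} Set $\ell_q=1$ if $q$ is a late path of a congested commodity, and $\ell_q=0$ otherwise.
\end{itemize}

Each round performs the first of the following steps that applies:
\begin{enumerate}
\item If some commodity $k$ has only late paths, apply a path penalty for $k$.
\item If $\mu>1/M$, toss a fair coin. On heads, apply the group penalty. On tails, draw $k\in F$ with probability proportional to $b^k$ and apply a path penalty for $k$.
\item Otherwise, stop and return the following flow of throughput $M\gamma/(3R)$. Each congested commodity uses one of its on-time paths. Each other commodity is split over its on-time paths in proportion to $\pi$.
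\end{enumerate}
The procedure fails if it has not stopped within $8M\lceil\log n\rceil+1$ rounds.

\begin{proposition}\label{pr:feas}
Any flow returned by $\textsc{Try}(\gamma)$ is feasible.
\end{proposition}

\begin{proof}
A commodity that is not congested puts at most $\frac23g_p$ on each of its paths $p$. The congested commodities have total volume $M\gamma\mu B/(3R)=M\mu\tau/3\le\tau/3$. The load vector is therefore at most $\frac23z+\frac13\tau\one$. For every used path $p$, both $z$ and $\tau\one$ belong to $C_p$, which is convex and monotone.
\end{proof}

\subsection{Performance guarantee}

Until Theorem~\ref{th:upper}, we assume that $\gamma\le\gamma^*/2$. The analysis compares $\pi$ with a fixed reference flow.

\begin{lemma}\label{le:ref}
There is a feasible flow $f^*$ of throughput $\gamma$ that uses only paths of the sets $Q^k$.
\end{lemma}

The proof, in Appendix~\ref{ap:ref}, removes the lightly used paths from a scaled optimal flow. Let $\pi^*_p=f^*_p/(\gamma b^k)$ for $p\in Q^k$. With the convention $0\ln0=0$, we define
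\[
\Psi=8M\sum_{k\in K}\frac{b^k}{B}\sum_{p\in Q^k}\pi^*_p\ln\frac{\pi^*_p}{\pi_p},
\qquad\qquad
\langle\pi,\ell\rangle=\sum_{k\in K}\frac{b^k}{B}\sum_{p\in Q^k}\pi_p\ell_p,
\]
and we define $\langle\pi^*,\ell\rangle$ in the same way.

\begin{lemma}\label{le:pot}
The potential $\Psi$ is always nonnegative, and is initially at most $8M\ln n$. Applying a penalty $\ell$ decreases it by at least $4M\langle\pi,\ell\rangle-8M\langle\pi^*,\ell\rangle$.
\end{lemma}

This is the usual relative-entropy computation; it is given in Appendix~\ref{ap:pot}. The decrease may be negative after a wrong guess. The next lemma expresses the compensation between the probability of a correct guess and its benefit.

\begin{lemma}\label{le:prog}
Consider any weights for which the round performs Step 1 or Step 2, and let $\Delta$ be the resulting random decrease of $\Psi$. Then $\mathbb E\big[\Delta\cdot1_{\{\Delta\ge1\}}\big]\ge1/16$.
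\end{lemma}

The proof is in Appendix~\ref{ap:prog}. Its main point is that drawing a path $p$ with $f^*_p>0$ gives $\Delta\ge\max\{1,n\pi^*_p\}$.

\begin{proposition}\label{pr:succ}
If $\gamma\le\gamma^*/2$, then $\textsc{Try}(\gamma)$ returns a flow with probability at least $n^{-23M}$.
\end{proposition}

\begin{proof}
We show by induction on $j\ge1$ that, if $j$ rounds remain and $\Psi<j$, a flow is returned with probability at least $16^{-\Psi}$. This is clear if the next round performs Step 3.

Otherwise, the event $\Delta\ge1$ has positive probability by Lemma~\ref{le:prog}. On this event $0\le\Psi-\Delta<j-1$, so $j\ge2$ and the induction hypothesis applies. Since $16^\Delta\ge16\Delta$ for $\Delta\ge1$, the probability of returning a flow is at least
\[
\mathbb E\big[16^{\Delta-\Psi}\,1_{\{\Delta\ge1\}}\big]\ \ge\ 16^{-\Psi}\cdot16\,\mathbb E\big[\Delta\cdot1_{\{\Delta\ge1\}}\big]\ \ge\ 16^{-\Psi}.
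\]
Initially $\Psi\le8M\ln n$, which is less than the number of rounds allowed. The result follows from $8\ln16<23$.
\end{proof}

\begin{theorem}\label{th:upper}
There is a randomized algorithm that, given a DCMCF instance and an integer $r\ge1$, has ratio $\max\{\Lambda/r,96\}$ and runs in time $|P|^{O(r)}N^{O(1)}$.
\end{theorem}

\begin{proof}
Let $\epsilon_0=\min_{k,\,p\in P^k}\big(1-\frac1{d^k}\sum_{a\in p}\frac1{c_a}\big)>0$. Loads of at most $\epsilon_0\min_ac_a$ multiply the delays of the empty network by at most $1/(1-\epsilon_0)$, and are thus tolerated by all paths. Hence
\begin{equation}\label{eq:range}
\gamma_{\rm low}:=\frac{\epsilon_0\min_ac_a}{B}\ \le\ \gamma^*\ \le\ \gamma_{\rm up}:=\frac{\sum_ac_a}{B}.
\end{equation}
The interval $[\gamma_{\rm low}/4,\gamma_{\rm up}]$ contains $N^{O(1)}$ integer powers of two. For each of them, we run $\textsc{Try}$ independently $2n^{23M}$ times. We return the best flow found, or the zero flow if all runs fail. The output is feasible by Proposition~\ref{pr:feas}.

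One of the values tried satisfies $\gamma^*/4<\gamma\le\gamma^*/2$. By Proposition~\ref{pr:succ}, with probability at least $1-e^{-2}$ we obtain a flow of throughput
\[
\frac{M\gamma}{3R}>\frac{r\gamma^*}{R}=\frac{\gamma^*}{\max\{\Lambda/r,96\}}.
\]
Each weight is a product of $O(M\log n)$ multiples of $1/(4M)$ lying in $[\frac12,1]$. A run thus takes expected time polynomial in $N$ and $r$, the random draws being made by rejection sampling. Halting the whole algorithm after ten times the bound on its expected time lowers the success probability by at most $1/10$.
\end{proof}

\begin{remark}
When $|P|$ and $r$ are fixed, a run has a bounded number of rounds, each with at most $|K||P|+1$ outcomes. Enumerating all runs then gives the same ratio in deterministic polynomial time.
\end{remark}

\subsection{The polynomial-time threshold}

A function from positive integers to positive integers is \emph{moderate} if its value at $\kappa$ is at most $(\kappa+1)^{O(1)}$ and can be computed in time $(\kappa+1)^{O(1)}$. Constant functions are moderate.

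\begin{theorem}\label{th:threshold}
For every fixed $\varepsilon>0$, the ratio $\max\{\varepsilon\Lambda^*,96\}$ can be reached in randomized polynomial time.

Conversely, assume rETH. Let $n(\cdot)\ge3$ and $\beta(\cdot)$ be moderate, and let $h(\kappa)\to\infty$. Then no randomized polynomial-time algorithm has ratio $\Lambda^*/h(|K|)$ on all instances with $|P|=n(|K|)$, $\beta=\beta(|K|)$ and $|K|$ large.
\end{theorem}

\begin{proof}
For the first statement, apply Theorem~\ref{th:upper} with $r=\lceil\log(|K||P|)/(\varepsilon\log|P|)\rceil$. Then $\Lambda/r\le\varepsilon\Lambda^*$ and $|P|^r\le|P|(|K||P|)^{1/\varepsilon}$.

For the second, fix a rational $\eta\in(0,1)$. Given a sparse formula $\varphi$ with $m$ clauses, where $m$ is large, take $\kappa=2^{\lceil\eta m\rceil}\ge23m$ and $n=n(\kappa)$, and build $I(\varphi,n,\beta(\kappa),\kappa)$. We have $1+m/\log n\le\log(\kappa n)/(\eta\log n)$. Hence \eqref{eq:gap} gives $G\ge\eta\Lambda^*/1200\ge\Lambda^*/h(\kappa)$. The algorithm would therefore decide $\varphi$ in time $O(2^{C'\eta m})$, where $C'$ does not depend on $\eta$. Taking $\eta<\delta/C'$ contradicts rETH.
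\end{proof}

\begin{remark}\label{re:two}
The condition $|P|\ge3$ cannot be dropped, because for $|P|=2$ the ratio $4|K|$ can be reached in polynomial time, whatever $\beta$ is. Given $\gamma$, let $y^q$ be the load obtained by sending $\gamma b^k/2$ on $q\in P^k$ alone. Selecting one path per commodity so that $y^q\in C_p$ for all selected $p$ and $q$, possibly equal, is a \textsc{2-Sat} problem. If $\gamma\le\gamma^*$, the most used paths of an optimal flow form a solution. For any solution, the average of the selected vectors $y^q$ lies in $C_p$ for every selected $p$. It is thus the load of a feasible flow of throughput $\gamma/(2|K|)$. It remains to try powers of two for $\gamma$, using \eqref{eq:range}.
\end{remark}

\section{Limits of the convex relaxations}\label{sec:bb}

\subsection{A model of branch-and-bound}

For a path $p$ and a flow $f$, let $\xi_p(f)=(f_p,(y_a(f))_{a\in p})$. Let $\Gamma_p$ be the set of nonnegative vectors $(f_p,(y_a)_{a\in p})$ for which $f_p=0$ or the delay bound of $p$ is met. A \emph{node} consists of two sets of paths, $\On$ and $\Off$, and of a convex \emph{domain} $X_p$ for each vector $\xi_p$. Its \emph{value} is the supremum of the throughput over the flows that satisfy
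\begin{equation}\label{eq:relax}
y(f)\in C_p\ \ \forall p\in\On,\qquad f_p=0\ \ \forall p\in\Off,\qquad \xi_p(f)\in\conv(X_p\cap\Gamma_p)\ \ \forall p.
\end{equation}
A \emph{tree} is built according to the following rules:
\begin{itemize}
\item \textbf{Root.} The sets $\On$ and $\Off$ are empty, and $X_p=\{0\le f_p\le y_a\le u_a\ \forall a\in p\}$. Here $u_a$ is the explicit bound of \cite{BO} and \cite[Section 3.6]{BBKM}:
\[
u_a=\max_{k\in K,\ p\in P^k,\ p\ni a}\ \Big(c_a-\Big(d^k-\sum_{a'\in p\setminus\{a\}}\frac1{c_{a'}}\Big)^{-1}\Big).
\]
\item \textbf{Tightening.} At any node, and any finite number of times, a domain $X_p$ may be replaced by any convex set that contains $\xi_p(f)$ for all flows $f$ of throughput at least $\gamma^*$ satisfying the current constraints \eqref{eq:relax}.
\item \textbf{Branching.} A node may be split on a path $p$. Both children inherit its data. One adds $p$ to $\On$, and the other adds $p$ to $\Off$.
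\end{itemize}
A finite tree \emph{certifies the ratio} $\rho$ if every leaf has value at most $\rho\gamma^*$.

When the domains are described by the bounds used in $\env$, the constraints that $\env$ attaches to $p$ define a convex set containing $X_p\cap\Gamma_p$. Thus \eqref{eq:relax} is at least as strong as $\env$. The tightening rule covers the bound computations of \cite[Section 3.6 and Lemma 5.4]{BBKM}, even with an optimal incumbent. The model does not include branching on continuous variables, or further cuts that couple several paths.

\subsection{A lower bound on the number of nodes}

We consider $I(\varphi,n,\beta,\kappa)$ for an unsatisfiable formula $\varphi$ and $n\ge8$. We set
\[
J=\lfloor n/4\rfloor\ge\max\{2,n/6\},\qquad \tilde\gamma=J\sigma/2\ge\gamma_1/4 .
\]
Under a partial assignment $\alpha$ of the variables, a lane is true, false or unassigned, according to its literal. We say that $\alpha$ is \emph{refuted} if unit propagation from $\alpha$ falsifies a clause. We say that $\alpha$ \emph{explains} a node if:
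\begin{itemize}
\item no heavy path is in $\Off$;
\item every light path in $\On$ lies on a false lane;
\item for each variable, at most $J$ paths of $\Off$ lie on false or unassigned lanes of that variable.
\end{itemize}
These conditions remain true when $\alpha$ is extended.

\begin{lemma}\label{le:survive}
Assume that $\tilde\gamma\ge\gamma^*$. In any tree, a node explained by an assignment that is not refuted has value at least $\tilde\gamma$.
\end{lemma}

The proof, in Appendix~\ref{ap:survive}, exhibits a set of flows from which no tightening step can remove a point.

\medskip

A \emph{decision tree for} $\alpha$ queries unassigned variables until the extended assignment is refuted. The rank of a leaf is $0$. The rank of an internal vertex is the larger of the ranks of its two children if they differ, and their common rank plus one otherwise \cite{EH}. Let $\rk(\alpha)$ be the least rank of the root of a decision tree for $\alpha$, and let $\rk(\varphi)$ be its value at the empty assignment.

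\begin{lemma}\label{le:count}
Assume that $\tilde\gamma\ge\gamma^*$. A tree whose leaves all have value less than $\tilde\gamma$ has at least $n^{\rk(\varphi)/6}$ leaves.
\end{lemma}

This is proved in Appendix~\ref{ap:count}, by a random descent in which the $\On$ branch has small probability.

\begin{lemma}\label{le:rank}
There is a constant $c_1>0$ such that, for every large enough multiple $m$ of $8$, some unsatisfiable sparse formula $\varphi$ with $m$ clauses has $\rk(\varphi)\ge c_1m$.
\end{lemma}

Lemma~\ref{le:rank} is a standard consequence of \cite{Urq,BW}. The deduction is recalled in Appendix~\ref{ap:rank}.

\begin{theorem}\label{th:bb}
There are constants $c_2>0$ and $r_1$ with the following property. For all integers $n\ge8$, $\beta\ge1$, $r\ge r_1$ and $\kappa\ge r\log n$, there is an instance with $|P|=n$, $|K|=\kappa$, size ratio $\beta$ and length $N\le(\beta\kappa n)^{O(1)}$ on which every tree certifying the ratio $\Lambda/r$ has at least $n^{c_2r\log n}$ leaves.
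\end{theorem}

\begin{proof}
Let $m$ be the largest multiple of $8$ that is at most $(r\log n)/9600$. If the integer $r_1\ge9600$ is large enough, then $m\ge(r\log n)/20000$, and Lemma~\ref{le:rank} provides a formula $\varphi$ with $m$ clauses. As $\kappa\ge23m$, we can build $I(\varphi,n,\beta,\kappa)$. Proposition~\ref{pr:no} and \eqref{eq:gap} give
\[
\frac{\tilde\gamma}{\gamma^*}>\frac{\gamma_1}{4\gamma_0}\ge\frac{\Lambda}{4800(1+m/\log n)}\ge\frac{\Lambda}{4800+r/2}\ge\frac\Lambda r\ge1 .
\]
Lemma~\ref{le:count} therefore applies to every tree certifying the ratio $\Lambda/r$. Such a tree has at least $n^{c_1m/6}$ leaves.
\end{proof}

For $r=r_1$, the theorem shows that the gap of $\env$ at the root can exceed $\Lambda/r_1$ after any amount of tightening. The upper bound $O(\Lambda)$ on this gap, established in the proof of \cite[Theorem 5.2]{BBKM}, is thus tight up to a constant factor. If we also take $\beta=1$ and $\kappa=n$ large, certifying the ratio $\Lambda/r_1$ requires $N^{\Omega(\log N)}$ nodes. By contrast, Theorem~\ref{th:upper} reaches this ratio in randomized polynomial time.

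\section{Conclusion}

Under rETH and for $|P|\ge3$, dividing the guarantee $\beta|K||P|$ by a large factor $r$ costs time $|P|^{\Theta(r)}$ in the worst case, up to polynomial factors. The resulting threshold for randomized polynomial time is $\beta|K||P|\log|P|/\log(|K||P|)$, so none of the three parameters in the guarantee of \cite{BBKM} can be removed. Convexifying the delay constraints one path at a time leaves a worst-case gap of order $\beta|K||P|$, which polynomial-size branching on paths reduces by at most a constant factor.

In our instances, the delay bounds of the light commodities exceed the delays of the empty network by a relative amount of order $1/\Lambda$. The lower bounds therefore say nothing about instances with generous delay bounds. We leave open whether Theorem~\ref{th:upper} can be derandomized when $|P|$ is not fixed, and what the best ratio is when $|P|=2$.

\appendix

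\section{Proof of the performance guarantee}

\subsection{Proof of Lemma~\ref{le:ref}}\label{ap:ref}

\begin{proof}
By monotonicity, decreasing path volumes preserves \eqref{eq:delay}. We can thus scale an optimal flow down to a feasible flow $\hat f$ of throughput $2\gamma$. If $\hat f_p\ge\tau$, every arc of $p$ has load at least $\tau$, so $\tau\one\in C_p$. By \eqref{eq:tau}, the paths of $P^k$ with $\hat f_p<\tau$ carry at most $\gamma b^k$ in total. We set their volumes to zero, and then scale each commodity down to the volume $\gamma b^k$.
\end{proof}

\subsection{Proof of Lemma~\ref{le:pot}}\label{ap:pot}

\begin{proof}
Relative entropy is nonnegative, so $\Psi\ge0$. Initially $\pi_p\ge1/n$ and $\pi^*_p\le1$, so $\Psi\le8M\ln n$.

Let $\bar\ell^k=\sum_{p\in Q^k}\pi_p\ell_p$. The penalty multiplies $\pi_p$ by $(1-\ell_p/2)/(1-\bar\ell^k/2)$ for $p\in Q^k$. The decrease of $\Psi$ is therefore
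\[
8M\sum_{k\in K}\frac{b^k}{B}\Big(\sum_{p\in Q^k}\pi^*_p\ln(1-\ell_p/2)-\ln(1-\bar\ell^k/2)\Big).
\]
We conclude with the inequalities $-x\le\ln(1-x/2)\le-x/2$, valid for $x\in[0,1]$.
\end{proof}

\subsection{Proof of Lemma~\ref{le:prog}}\label{ap:prog}

\begin{proof}
We first consider a path penalty in which the drawn path $p\in Q^k$ has $f^*_p>0$. Let $\theta=(w\cdot z)/\tau$. The set $C_p$ contains $\tau\one$ and $y(f^*)$. By monotonicity, it also contains $f^*_p\one$. Lemma~\ref{le:sep} and \eqref{eq:tau} give
\[
\theta\ge1,\qquad w\cdot y(f^*)\le\theta\tau,\qquad \theta\ge f^*_p/\tau\ge n\pi^*_p .
\]
Let $\ell^0_q=\sum_{a\in q}w_a$ be the penalty before rounding. Since $\gamma B=R\tau$, we have
\[
\langle\pi,\ell^0\rangle=\frac{w\cdot z}{M\tau}=\frac\theta M,
\qquad\qquad
\langle\pi^*,\ell^0\rangle=\frac{w\cdot y(f^*)}{R\tau}\le\frac\theta R\le\frac\theta{8M}.
\]
Rounding lowers each entry by at most $1/(2M)\le\theta/(2M)$. Hence $\langle\pi,\ell\rangle\ge\theta/(2M)$ and $\langle\pi^*,\ell\rangle\le\theta/(8M)$. By Lemma~\ref{le:pot},
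\[
\Delta\ge2\theta-\theta=\theta\ge\max\{1,n\pi^*_p\}.
\]
Let $\lambda^k$ be the total $\pi^*$-mass of the late paths of $k$. Each late path is drawn with probability at least $1/n$. A path penalty for $k$ therefore satisfies
\begin{equation}\label{eq:pathgain}
\mathbb E\big[\Delta\cdot1_{\{\Delta\ge1\}}\big]\ \ge\sum_{p\in Q^k\text{ late}}\frac1n\cdot n\pi^*_p\ =\ \lambda^k .
\end{equation}

In Step 1 we have $\lambda^k=1$, and the lemma follows. In Step 2, let $\lambda=\sum_{k\in F}b^k\lambda^k/(\mu B)$.
\begin{itemize}
\item \textbf{Case 1: $\lambda\ge1/8$.} The coin shows tails with probability $1/2$. By \eqref{eq:pathgain}, this outcome contributes at least $\lambda/2\ge1/16$ to the expectation.
\item \textbf{Case 2: $\lambda<1/8$.} The group penalty satisfies $\langle\pi,\ell\rangle\ge\mu/2$ and $\langle\pi^*,\ell\rangle=\lambda\mu\le\mu/8$. By Lemma~\ref{le:pot}, it gives $\Delta\ge2M\mu-M\mu=M\mu>1$. It is applied with probability $1/2$, so the expectation is at least $1/2$.\qedhere
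\end{itemize}
\end{proof}

\section{Proof of the branch-and-bound lower bound}

\subsection{Proof of Lemma~\ref{le:survive}}\label{ap:survive}

\begin{proof}
Extend the assignment by unit propagation. It still explains the node, and every clause now has a true literal or at least two unassigned literals. Given a flow, let $h_o$ be the fraction of the heavy volume of its row that uses lane $o$. Let $\mathcal S$ be the set of flows of throughput $\tilde\gamma$ such that:
\begin{enumerate}[label=(\roman*)]
\item $h_o=0$ for every false lane $o$;
\item $f_p=0$ for every light path $p$ that is in $\Off$ or lies on a true lane;
\item $f_p\le(1-h_o)\sigma$ for every lane $o$ and every light path $p$ lying on $o$.
\end{enumerate}
These flows have total volume at most $\tilde\gamma\beta\kappa\le1/16$, so all heavy paths meet their delay bounds. By \eqref{eq:light}, so do the light paths on false lanes. Every flow of $\mathcal S$ therefore satisfies the $\On$ and $\Off$ constraints of the node and of all its ancestors.

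\smallskip\noindent\emph{Building flows of $\mathcal S$.}
The fractions $h_o$ can be chosen independently in different clauses, since the heavy commodities list all paths of their rows. Call a clause \emph{balanced} if $h_o=0$ on its false lanes and $h_o\le1/2$ on its unassigned lanes. Every clause can be balanced, by using one true lane or by using two unassigned lanes equally.

Suppose that (i) holds and that all clauses are balanced, except possibly one designated clause. Each conflict then has a lane $o$ that is not true and has $h_o\le1/2$. If its variable is assigned, we take its false lane. Otherwise we take one of its two lanes that is outside the designated clause. At least $\lfloor n/2\rfloor-J\ge J$ paths of the conflict lie on $o$ and are not in $\Off$. Spreading the light commodity evenly over them puts at most $\tilde\gamma/J=\sigma/2$ on each. The resulting flow belongs to $\mathcal S$. In particular, $\mathcal S\ne\emptyset$.

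\smallskip\noindent\emph{A closure property.}
We claim that
\begin{equation}\label{eq:closure}
\xi_p(\mathcal S)\subseteq\conv\big(\xi_p(\mathcal S)\cap\Gamma_p\big)\qquad\text{for every path }p.
\end{equation}
If $p$ is heavy, is in $\Off$, or lies on an assigned lane, then $\xi_p(\mathcal S)\subseteq\Gamma_p$. So let $p\notin\Off$ be a light path on an unassigned lane $o$. The heavy volume of each row is constant on $\mathcal S$. Hence, on $\mathcal S$, the vector $\xi_p(f)$ is an affine function of $(f_p,h_o)$. By (iii), this pair lies in the triangle with vertices $(0,1)$, $(0,0)$ and $(\sigma,0)$. Each vertex corresponds to a point of $\Gamma_p$, so it suffices to show that each vertex is attained in $\mathcal S$.

The clause of $o$ has another lane that is not false. We can therefore impose $h_o=1$ or $h_o=0$ without violating (i). We designate this clause, balance the others, and route the light commodities as above. The commodity of $p$ then avoids lane $o$, which gives the vertices $(0,1)$ and $(0,0)$. In the second flow, we move a volume $\sigma\le\tilde\gamma$ of this commodity to $p$. The flow remains in $\mathcal S$ and gives the vertex $(\sigma,0)$. This proves \eqref{eq:closure}.

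\smallskip\noindent\emph{Tightening does not cut $\mathcal S$.}
At the root, $\xi_p(\mathcal S)\subseteq X_p$ for every $p$. Indeed, an arc of a lane belongs to a heavy path, so $u_a\ge1-1/|A|\ge1/2$, while its load is at most $1/16$. An access arc has $u_a=3\sigma/(1+2\sigma)\ge\sigma$, while its load is at most $\sigma$.

Now follow the steps leading from the root to the node. As long as $\xi_p(\mathcal S)\subseteq X_p$ for every $p$, all flows of $\mathcal S$ satisfy \eqref{eq:relax}, by \eqref{eq:closure}. Their throughput is $\tilde\gamma\ge\gamma^*$, so a tightening step preserves these inclusions. Branching does not change the domains. By induction, the flows of $\mathcal S$ satisfy \eqref{eq:relax} at the node, whose value is thus at least $\tilde\gamma$.
\end{proof}

\subsection{Proof of Lemma~\ref{le:count}}\label{ap:count}

\begin{proof}
We have $\rk(\alpha)=0$ if and only if $\alpha$ is refuted. Suppose that $\alpha$ is not refuted and that $x$ is unassigned. Then either some value of $x$ does not lower the rank, or both values lower it by exactly one. Otherwise, querying $x$ first would give a decision tree of rank less than $\rk(\alpha)$.

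Let $q=(J+1)^{-1/2}$. We descend from the root of the branch-and-bound tree. We maintain a partial assignment $\alpha$, initially empty, and one counter per variable, initially zero. We stop as soon as $\alpha$ is refuted. At a node split on a heavy path, we go to the $\On$ child. At a node split on a light path, let $o$ be the lane of this path and $x$ its variable.
\begin{itemize}
\item \textbf{Case 1:} $x$ is assigned, or some value of $x$ does not lower the rank. In the latter situation, we first give $x$ such a value, chosen by a fixed rule. We go to the $\On$ child if $o$ is false, and to the $\Off$ child if $o$ is true.
\item \textbf{Case 2:} $x$ is unassigned and both values lower the rank by one. With probability $q$, we go to the $\On$ child and assign $x$ so that $o$ is false. With probability $1-q$, we go to the $\Off$ child and increment the counter of $x$. If this counter reaches $J$, we assign $x$ so that $o$ is true.
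\end{itemize}
The current node is always explained by $\alpha$. By Lemma~\ref{le:survive}, we cannot be at a leaf unless $\alpha$ is refuted. Every descent therefore ends with $\rk(\alpha)=0$, after assigning at least $\rk(\varphi)$ variables in Case 2.

Each of these variables contributes to the probability of the descent either one factor $q$ or $J$ factors $1-q$. Different variables contribute different factors. Since $q(1+qJ)\ge q^2(1+J)=1$, we have
\[
(1-q)^J\le\frac1{1+qJ}\le q .
\]
Each descent thus has probability at most $q^{\rk(\varphi)}$, and there are at least $q^{-\rk(\varphi)}$ descents. Two distinct descents go to different children at some node, so they end at the roots of disjoint subtrees. As $J+1\ge n/4\ge n^{1/3}$, the number of leaves is at least $(J+1)^{\rk(\varphi)/2}\ge n^{\rk(\varphi)/6}$.
\end{proof}

\subsection{Proof of Lemma~\ref{le:rank}}\label{ap:rank}

\begin{proof}
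For every large enough even order, there is a cubic graph whose edge expansion is at least a positive absolute constant \cite{Bol}. Take such a graph with $m/4$ vertices. Its Tseitin formula $\varphi$ has one variable per edge. It states that the sum of the variables at a vertex is odd for one vertex and even for all others. It has four clauses of size three per vertex, and each variable appears in eight clauses. So $\varphi$ is sparse, with $m$ clauses and fewer than $m$ variables. It is unsatisfiable, and every resolution refutation of it has size $2^{\Omega(m)}$ \cite{Urq,BW}.

Take a decision tree of rank $\rho=\rk(\varphi)$ for the empty assignment. At each internal vertex, one child has a smaller rank. By induction and Pascal's identity, the tree has at most $\sum_{i\le\rho}\binom mi$ leaves \cite{EH}. Below each leaf, we query the variables set by unit propagation, in order. Each of these queries has an answer that falsifies a clause at once. We obtain a decision tree with at most $2(m+1)\sum_{i\le\rho}\binom mi$ vertices in which every leaf falsifies a clause. Such a tree yields a resolution refutation of at most the same size. Hence $\sum_{i\le\rho}\binom mi\ge2^{\Omega(m)}$, which forces $\rho=\Omega(m)$.
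\end{proof}

\end{document}
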